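\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\bern}{Bernoulli}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\keywords{Exponential Mechanism, Sorted Histograms, Median Graphs, Lov\'asz Local Lemma}

\title[When private release is lossless]{Private Release is Lossless Exactly on Median Graphs that Satisfy Shearer's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call an $\eps$-differentially private mechanism for a list of yes/no questions \emph{lossless} if, on every input, it answers each question as accurately as the best minimax mechanism that spends the whole budget on that question alone. We show that a lossless mechanism exists if and only if the possible answer vectors form a median graph whose local conflict graphs satisfy Shearer's condition from the Lov\'asz Local Lemma. The mechanism is unique and can be sampled by a walk with coin flips. For sorted histograms it exists at all sizes exactly when $\eps\ge\ln 3$, and it is then efficient and has the smallest average error of any private mechanism.
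\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Many tasks in differential privacy require choosing one object from a structured set that is far too large to list. A standard example is the sorted histogram, which is used to publish password frequency lists \cite{blocki} and degree sequences \cite{hay} and to estimate symmetric properties of distributions \cite{suresh}.

Such an object is described by its answers to many yes/no questions. For a sorted histogram, the questions are ``is the $a$-th largest count at least $b$?'', and the $\ell_1$ error of a release is the number of wrong answers. A single question is well understood \cite{doliveira}. If $d$ people must be added or removed to change its answer, then the best minimax mechanism errs with probability $e^{-\eps d}/(1+e^{-\eps})$. We call a release \emph{lossless} if it attains this error for all questions and all inputs at once. This does not follow from parallel composition, because one person changes $d$ for many questions simultaneously.

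The usual tool for these tasks is the exponential mechanism \cite{mcsherry}. Permute-and-flip \cite{paf} is never less accurate, and Ding et al.~\cite{ding} proved that it coincides with report noisy max with exponential noise. They asked how to bring this improvement to huge output spaces, and singled out the sorted histograms of Blocki et al.~\cite{blocki}. We pursue the aim behind that question, which is to find an optimal mechanism for such spaces that can actually be run. Noisy max turns out to be the wrong target (Lemma \ref{lem:pf}). Our results are as follows.
\begin{enumerate}
\item For every list of questions and every $\eps$, we determine whether a lossless mechanism exists (Theorem \ref{thm:main}). The possible answer vectors must form a median graph, and $1/(1+e^\eps)$ must satisfy Shearer's condition \cite{shearer} on certain local conflict graphs. The mechanism is then unique and has a closed form.
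\item We give an exact sampler, \emph{Walk-and-Flip} (Theorem \ref{thm:alg}). Above the threshold, the mechanism is Pareto optimal among all $\eps$-differentially private mechanisms (Theorem \ref{thm:pareto}).
\item For sorted histograms the threshold is $\ln 3$ (Theorem \ref{thm:hist}). From there on, Walk-and-Flip is the unique minimizer of expected $\ell_1$ error under every sufficiently smooth prior, including the uniform one. It flips $O(\sqrt N)$ coins in expectation on a dataset of $N$ people. Earlier optimality results for this problem hold in the worst case and up to constant factors \cite{suresh,manurangsi}.
\end{enumerate}

Section \ref{sec:prelim} sets up the model. Section \ref{sec:char} proves the characterization, Section \ref{sec:alg} gives the sampler, and Section \ref{sec:opt} proves optimality. Section \ref{sec:hist} treats sorted histograms. Related work is in Section \ref{sec:related} and conclusions are in Section \ref{sec:conc}.

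\section{Background}\label{sec:prelim}
Fix $n$ yes/no questions about a dataset, and let $\Omega\subseteq\{0,1\}^n$ be the set of possible answer vectors. Distinct $x,x'\in\Omega$ are \emph{neighbors}, written $x\sim x'$, if they arise from some pair of neighboring datasets. This graph may be any connected graph on $\Omega$. After discarding redundant questions, we assume that no question is constant on $\Omega$ and that no two are equal or complementary on $\Omega$.

A \emph{mechanism} sees the dataset only through its answer vector $x\in\Omega$ and returns a random $y\in\{0,1\}^n$. We do not require $y\in\Omega$.

\begin{definition}[Pure Differential Privacy \cite{dmns}]
For $\eps>0$, a mechanism $M$ is $\eps$-differentially private ($\eps$-DP) if $\PP[M(x)=y]\le e^\eps\,\PP[M(x')=y]$ for all $x\sim x'$ and all $y$.
\end{definition}

Throughout, we write
\[
r=e^{-\eps},\qquad p=\frac{r}{1+r}<\frac12,\qquad\text{so that}\qquad p=r(1-p).
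\]
Let $\dif(x,y)=\{i: x_i\neq y_i\}$ and $|x-y|=|\dif(x,y)|$. Let $x\oplus S$ be $x$ with the bits in $S$ flipped, and abbreviate $x\oplus\{i\}$ to $x\oplus i$. Let $d_i(x)\ge1$ be the graph distance from $x$ to the nearest $x'\in\Omega$ with $x'_i\ne x_i$.

Our benchmark is the best that can be done for one question. The next lemma is essentially due to D'Oliveira, M\'edard and Sadeghi \cite{doliveira}.

\begin{lemma}\label{lem:single}
Let $A$ be $\eps$-DP and let $f(x)$ be the probability that $A(x)$ answers question $i$ wrongly. If $f\le\theta$ everywhere, then $f(x)\ge(1-\theta)r^{d_i(x)}$ for all $x$. In particular $\theta\ge p$. Conversely, some $\eps$-DP algorithm for question $i$ alone has $f(x)=(1-p)r^{d_i(x)}\le p$ for all $x$.
\end{lemma}
\begin{proof}
The answer that is wrong at $x$ is right at a point $d_i(x)$ steps away, where it has probability at least $1-\theta$. Applying privacy along the path gives the first claim. At a point with $d_i(x)=1$ it reads $\theta\ge(1-\theta)r$, so $\theta\ge p$.

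For the converse, if $x\sim x'$ differ at $i$, the probabilities to compare are $p$ and $1-p=p/r$. Otherwise the errors $f,f'\le p$ at $x,x'$ are within a factor $1/r$ of each other, and $(1-f')/(1-f)\le(1-rf)/(1-f)\le 1/r$ because $f\le 1/(1+r)$.
\end{proof}

Thus $p$ is the minimax error for a single question, and $(1-p)r^{d_i(x)}$ is the smallest error that a minimax algorithm can have at $x$.

\begin{definition}[Lossless Mechanism]
An $\eps$-DP mechanism $M$ is lossless if, for all $i$ and all $x\in\Omega$,
\begin{equation}\label{eq:lossless}
\PP[M(x)_i\ne x_i]\le (1-p)\,r^{d_i(x)}=\frac{e^{-\eps d_i(x)}}{1+e^{-\eps}}.
\end{equation}
\end{definition}
By Lemma \ref{lem:single}, a lossless mechanism satisfies \eqref{eq:lossless} with equality.

Two combinatorial notions appear in the characterization. Let $\overline\Omega$ be the set of $y\in\{0,1\}^n$ such that, for all $i,j$, the pattern $(y_i,y_j)$ occurs in positions $(i,j)$ of some point of $\Omega$. So $\Omega=\overline\Omega$ says that $\Omega$ is the solution set of a 2-CNF formula.

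\begin{definition}[Median Domain]
We call $\Omega$ a median domain if $\Omega=\overline\Omega$ and two points of $\Omega$ are neighbors exactly when they differ in one bit.
\end{definition}
These are the finite median graphs in their standard coordinates \cite{bandelt}. They include trees, grids and the cover graphs of all finite distributive lattices.

A \emph{move} at $x$ is an element of $V_x=\{i: x\oplus i\in\Omega\}$. Two moves $i\neq j$ at $x$ \emph{conflict} if no point of $\Omega$ differs from $x$ at both $i$ and $j$. This defines the \emph{conflict graph} at $x$. For $B\subseteq V_x$, put
\begin{equation}\label{eq:I}
I_x(B)=\sum_{\substack{S\subseteq B\\ S\text{ conflict-free}}}(-p)^{|S|},\qquad\qquad \mu(x)=I_x(V_x).
\end{equation}
Shearer \cite{shearer} showed that positivity of all the $I_x(B)$ is the exact condition for the Lov\'asz Local Lemma to hold on this graph with events of probability $p$. It is satisfied if the graph has maximum degree $\Delta$ and $p\le 1/(e(\Delta+1))$ \cite{shearer,scottsokal}. We also use the name \emph{Shearer's condition} for the closed version, in which all $I_x(B)\ge 0$.

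\section{The Characterization}\label{sec:char}
We first construct a lossless mechanism and then show that there are no others. We begin with three standard facts about median graphs \cite{bandelt}, proved here in our notation.

\begin{lemma}\label{lem:structure}
Suppose that $\Omega=\overline\Omega$, and let $x\in\Omega$.
\begin{enumerate}
\item[(a)] If $y\in\Omega$ and $y\neq x$, then $V_x\cap\dif(x,y)\ne\emptyset$. Hence $x$ and $y$ are joined by $|x-y|$ one-bit steps inside $\Omega$.
\item[(b)] If $S\subseteq V_x$ is conflict-free, then $x\oplus S\in\Omega$.
\item[(c)] For each $i$ there is a unique $g=g^i(x)\in\Omega$ with $g_i\ne x_i$ such that $\dif(x,g)\subseteq\dif(x,y)$ for all $y\in\Omega$ with $y_i\ne x_i$. Moreover, $i\in V_g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $i,j\in\dif(x,y)$, write $j\preceq i$ if every $z\in\Omega$ with $z_i\ne x_i$ has $z_j\ne x_j$. This is a partial order, because no two questions are equal or complementary. Let $i$ be minimal. For each $j\ne i$, some point of $\Omega$ differs from $x$ at $i$ and agrees with $x$ at $j$. This holds by minimality if $j\in\dif(x,y)$, and $y$ is such a point otherwise. Pairs of positions not containing $i$ are matched by $x$. So $x\oplus i\in\overline\Omega=\Omega$.

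(b) A pair of positions inside $S$ is matched by a point of $\Omega$ since the two moves do not conflict. A pair that meets $S$ only in $i$ is matched by $x\oplus i$, and any other pair by $x$.

(c) The bitwise majority of three points of $\Omega$ agrees with one of them on any two given positions, so it lies in $\Omega$. Choose $g\in\Omega$ with $g_i\ne x_i$ and $|x-g|$ minimal. If $y\in\Omega$ has $y_i\ne x_i$, then the majority of $x,g,y$ differs from $x$ exactly on $\dif(x,g)\cap\dif(x,y)$, which contains $i$. Minimality gives $\dif(x,g)\subseteq\dif(x,y)$, and uniqueness follows. By (a) there is $j\in V_g\cap\dif(x,g)$. Since $g\oplus j$ is closer to $x$ than $g$ is, $j=i$.
\end{proof}

Our candidate for the output distribution on input $x$ is
\begin{equation}\label{eq:P}
P_x(y)=\mu(y)\,r^{|x-y|}\qquad(y\in\Omega).
\end{equation}
This resembles the exponential mechanism with base measure $\mu$, except that the exponent has $\eps$ in place of $\eps/2$. The factor of two is normally spent on a normalizing constant that depends on $x$. The next lemma shows that here this constant is always $1$. Its first identity is a case of a formula of Okun and Scott \cite[Corollary 7]{okun}. For now $\mu$ may take negative values, so we treat $P_x$ as a signed measure.

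\begin{lemma}\label{lem:identity}
Let $\Omega$ be a median domain and $x\in\Omega$. Then $P_x(\Omega)=1$. For $S\subseteq V_x$, the set $\{y: S\subseteq\dif(x,y)\}$ has $P_x$-measure $p^{|S|}$ if $S$ is conflict-free, and $0$ otherwise. Consequently, for all $B\subseteq V_x$,
\begin{equation}\label{eq:agree}
P_x\{y: y\text{ agrees with }x\text{ on }B\}=I_x(B).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:structure}(b), the subcube $\{y\oplus T:T\subseteq S\}$ lies in $\Omega$ exactly when $S$ is a conflict-free set of moves at $y$. So $\mu(y)=\sum_{Q\ni y}(-p)^{\dim Q}$, where $Q$ ranges over the subcubes contained in $\Omega$. If $z$ is the vertex of $Q$ farthest from $x$, then
\[
\sum_{y\in Q}r^{|x-y|}=r^{|x-z|}(1+1/r)^{\dim Q}=r^{|x-z|}p^{-\dim Q}.
\]
The subcubes with farthest vertex $z$ correspond to the subsets of $V_z\cap\dif(x,z)$. All of these subsets are conflict-free, because $x$ differs from $z$ throughout them. Therefore
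\[
P_x(\Omega)=\sum_{z\in\Omega}r^{|x-z|}\sum_{S\subseteq V_z\cap\dif(x,z)}(-1)^{|S|}=1,
\]
since by Lemma \ref{lem:structure}(a) the inner sum vanishes unless $z=x$.

If $S$ contains a conflict, the set in the second claim is empty. Otherwise, for $U\subseteq S$, let $c_U=P_x\{y:\dif(x,y)\cap S=U\}$. For each $T\subseteq S$ we have $x\oplus T\in\Omega$, so
\[
1=P_{x\oplus T}(\Omega)=\sum_{U\subseteq S}r^{|T|-2|T\cap U|}\,c_U.
\]
The matrix of this linear system is a tensor power of the invertible matrix $\left(\begin{smallmatrix}1&1\\ r&1/r\end{smallmatrix}\right)$, which sends $(1-p,p)$ to $(1,1)$. Hence $c_U=p^{|U|}(1-p)^{|S|-|U|}$, and in particular $c_S=p^{|S|}$. Equation \eqref{eq:agree} follows by inclusion--exclusion.
\end{proof}

The error of $P_x$ can now be computed from a form of memorylessness: seen from $x$, the outputs that lie beyond a point $g$ have the same relative weights as they do seen from $g$.

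\begin{lemma}\label{lem:suff}
If $\Omega$ is a median domain and $\mu\ge0$, then \eqref{eq:P} defines a lossless mechanism.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:identity}, each $P_x$ is a probability distribution. The mechanism is $\eps$-DP because neighbors differ in one bit. Fix $x$ and $i$, and let $g=g^i(x)$. By Lemma \ref{lem:structure}, $d_i(x)=|x-g|$, and $|x-y|=|x-g|+|g-y|$ for all $y\in\Omega$ with $y_i\ne x_i$. Since $i\in V_g$, equation \eqref{eq:agree} gives
\[
P_x\{y_i\ne x_i\}=r^{d_i(x)}P_g\{y_i=g_i\}=r^{d_i(x)}(1-p).\qedhere
\]
\end{proof}

Next we prove the converse. Here nothing is assumed about $\Omega$ beyond the conventions of Section \ref{sec:prelim}.

\begin{lemma}\label{lem:nec}
If $M$ is lossless, then $\Omega$ is a median domain and $M(x)$ has distribution $P_x$ for every $x$. In particular $\mu\ge 0$.
\end{lemma}
\begin{proof}
Write $M_x$ for the distribution of $M(x)$. By privacy and connectedness, all the $M_x$ have the same support $Y$. If $x\sim x'$ and an event $E$ satisfies $M_{x'}(E)=M_x(E)/r$, then privacy forces $M_{x'}(y)=M_x(y)/r$ for every $y\in E$. We call such an event \emph{tight} from $x$ to $x'$.

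\emph{Step 1: every two-bit pattern that occurs in $\Omega$ occurs in $Y$.} Indeed, $M(x)$ agrees with $x$ on two given positions with probability at least $1-2p>0$.

\emph{Step 2: neighbors differ in one bit.} Let $x\sim x'$ differ at $j$. The event $\{y_j=x'_j\}$ has probability $p$ at $x$ and $1-p=p/r$ at $x'$, so it is tight from $x$ to $x'$. Likewise its complement is tight from $x'$ to $x$. Thus, for $y\in Y$,
\begin{equation}\label{eq:ratio}
\frac{M_{x'}(y)}{M_x(y)}=\begin{cases}1/r&\text{if }y_j\ne x_j,\\ r&\text{if }y_j=x_j.\end{cases}
\end{equation}
If $x$ and $x'$ also differed at $j'\ne j$, then \eqref{eq:ratio} would make bits $j$ and $j'$ equal throughout $Y$ or complementary throughout $Y$. By Step 1 the same would hold on $\Omega$, which is excluded. So $x'=x\oplus j$. Now \eqref{eq:ratio} and connectedness show that $M_x(y)=\nu(y)r^{|x-y|}$ for a function $\nu$ that does not depend on $x$.

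\emph{Step 3: if $x\sim x\oplus j$, $i\ne j$ and $d_i(x\oplus j)=d_i(x)-1$, then no $y\in Y$ has $y_i\ne x_i$ and $y_j=x_j$.} Equality in \eqref{eq:lossless} makes $\{y_i\ne x_i\}$ tight from $x$ to $x\oplus j$. By \eqref{eq:ratio}, every $y\in Y$ in this event has $y_j\neq x_j$.

\emph{Step 4: $\Omega$ is a median domain.} Let $x\in\Omega$ and $x\oplus i\in\overline\Omega$. Suppose that $d_i(x)>1$. The first step of a shortest path that changes bit $i$ flips some $j\neq i$ and lowers $d_i$. By Step 3, the pattern of $x\oplus i$ in positions $(i,j)$ does not occur in $Y$. By Step 1 it does not occur in $\Omega$, contradicting $x\oplus i\in\overline\Omega$. So $d_i(x)=1$, and by Step 2 the point $x\oplus i$ lies in $\Omega$ and is a neighbor of $x$. The set $\overline\Omega$ has the same two-bit patterns as $\Omega$, so Lemma \ref{lem:structure}(a) applies to it and shows that it is connected by one-bit steps. Hence $\Omega=\overline\Omega$, and all pairs of its points that differ in one bit are neighbors.

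\emph{Step 5: $Y\subseteq\Omega$.} Suppose that the pattern $(\alpha,\beta)$ does not occur in $\Omega$ in positions $(i,j)$, where $i\ne j$. Choose $x\in\Omega$ with $x_j=\beta$, so that $x_i\ne\alpha$. A shortest path from $x$ to a point whose $i$-th bit is $\alpha$ must flip bit $j$. The first step that does so starts at a point with pattern $(1-\alpha,\beta)$ and lowers $d_i$. By Step 3, $(\alpha,\beta)$ does not occur in $Y$. Thus $Y\subseteq\overline\Omega=\Omega$.

\emph{Step 6: $\nu=\mu$.} By Step 5, $\sum_{y\in\Omega}r^{|x-y|}\nu(y)=1$ for all $x\in\Omega$. By Lemma \ref{lem:identity}, $\mu$ solves the same system. Its matrix is a principal submatrix of the positive definite matrix $\left(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\right)^{\otimes n}$, so the solution is unique.
\end{proof}

It remains to see how the condition depends on $\eps$.

\begin{lemma}\label{lem:mono}
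Let $\Omega$ be a median domain with $\mu\ge0$ at privacy level $\eps$. Then all $I_x(B)$ are nonnegative at level $\eps$ and positive at every level $\eps'>\eps$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:agree}. At level $\eps'$, the parameter $p$ becomes $\tau p$ for some $\tau\in(0,1)$. Draw $y$ from $P_x$ at level $\eps$. Expanding the product and using Lemma \ref{lem:identity},
\[
0<\EE\prod_{i\in B}\bigl(1-\tau\mathbf 1_{\{y_i\ne x_i\}}\bigr)=\sum_{\substack{S\subseteq B\\ S\text{ conflict-free}}}(-\tau p)^{|S|}.\qedhere
\]
\end{proof}

Each $\mu(x)$ is continuous in $\eps$ and tends to $1$ as $\eps\to\infty$. So Lemmas \ref{lem:suff}, \ref{lem:nec} and \ref{lem:mono} combine to give the main result.

\begin{theorem}\label{thm:main}
A lossless $\eps$-DP mechanism exists if and only if $\Omega$ is a median domain and $I_x(B)\ge0$ for all $x\in\Omega$ and $B\subseteq V_x$, where $p=1/(1+e^\eps)$. The mechanism is then unique, its output always lies in $\Omega$, and
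\[
\PP[M(x)=y]=\mu(y)\,e^{-\eps|x-y|}.
\]
Each median domain has a finite threshold $\eps_c\ge0$ such that the condition holds exactly when $\eps\ge\eps_c$.
\end{theorem}

If every move conflicts with at most $\Delta$ others, then $\eps_c\le1+\ln(\Delta+1)$, however many questions there are. On the other hand, take ordinary selection among three or more items, with the questions ``is item $i$ the winner?''. A change of winner flips two bits, so there is no lossless mechanism at any $\eps$.

\section{The Algorithm}\label{sec:alg}
From now on, $\Omega$ is a median domain and $\eps\ge\eps_c$. Algorithm \ref{alg:walk} samples from $P_x$ without enumerating $\Omega$. It starts at the true answer vector, picks a move that it has not yet considered, and flips a coin to decide whether to make it. It stops when no such move remains.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{Answer vector $x$ in a median domain $\Omega$, privacy parameter $\eps\ge\eps_c$}
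$z\gets x$, $F\gets\emptyset$\;
\While{$V_z\not\subseteq F$}{
  $i\gets$ the first element of $V_z\setminus F$\;
  $B\gets F\cap V_z$\;
  \If{$\bern\bigl(1-I_z(B\cup\{i\})/I_z(B)\bigr)$}{
    $z\gets z\oplus i$\;
  }
  $F\gets F\cup\{i\}$\;
}
\Return $z$
\caption{Walk-and-Flip}\label{alg:walk}
\end{algorithm}

Each coin looks only at those past decisions that are still moves at $z$. The next lemma shows that the other decisions can be forgotten.

\begin{lemma}\label{lem:forget}
After any sequence of coin outcomes, every $y\in\Omega$ that differs from $z$ somewhere on $F$ differs from $z$ somewhere on $F\cap V_z$.
\end{lemma}
\begin{proof}
We use induction. The claim is vacuous at the start. A tail preserves it, since $z$ is unchanged and $i$ joins both sets. After a head, let $z'=z\oplus i$ and suppose that $y$ differs from $z'$ somewhere on $F\cup\{i\}$. If $y_i\ne z'_i$ we are done, because $i\in V_{z'}$. Otherwise $y$ differs from $z$ at $i$ and somewhere on $F$, and hence at some $j\in F\cap V_z$. Then $i$ and $j$ do not conflict at $z$, so $j\in V_{z'}$ by Lemma \ref{lem:structure}(b). Also $y_j\ne z_j=z'_j$.
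\end{proof}

To evaluate the coins in general, we use a theorem of Harvey, Srivastava and Vondr\'ak \cite[Theorem 1.1]{hsv}. Let a graph have at most $n$ vertices and maximum degree $\Delta$, let $\alpha,\eta\in(0,1]$, and suppose that all the sums in \eqref{eq:I} are positive at $(1+\alpha)p$. Then their values at $p$ can be approximated within a factor $1+\eta$ in deterministic time $(n/(\eta\alpha))^{O(\log(\Delta)/\sqrt\alpha)}$.

\begin{theorem}\label{thm:alg}
Walk-and-Flip has output distribution $P_x$, so it is the lossless mechanism. Suppose further that membership in $\Omega$ can be tested in polynomial time, that conflict graphs have maximum degree at most $\Delta$, and that $\eps\ge\eps_c+\gamma$, for constants $\Delta$ and $\gamma\in(0,1]$. Then in time polynomial in $n$ and $1/\eta$ one can sample from a distribution within a factor $e^{\pm\eta}$ of $P_x$ at every point. The resulting mechanism is $(\eps+2\eta)$-DP.
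\end{theorem}
\begin{proof}
For a state $(z,F)$, let $C(z,F)$ be the set of $y\in\Omega$ that agree with $z$ on $F$. Since $\dif(x,z)\subseteq F$, every such $y$ has $|x-y|=|x-z|+|z-y|$. By Lemma \ref{lem:forget} and \eqref{eq:agree},
\[
P_x(C(z,F))=r^{|x-z|}P_z(C(z,F))=r^{|x-z|}I_z(F\cap V_z).
\]
The two successors of a state split $C(z,F)$ according to $y_i$. By the display, the probability of a tail is $P_x(C(z,F\cup\{i\}))/P_x(C(z,F))$. By induction, each state is reached with probability $P_x(C(z,F))$. In particular, the algorithm never divides by zero. At termination $V_z\subseteq F$, so $C(z,F)=\{z\}$ by Lemma \ref{lem:structure}(a). This proves the first claim.

For the second, Lemma \ref{lem:mono} shows that all $I_z(B)$ are positive at all levels from $\eps-\gamma/2$ up. At level $\eps-\gamma/2$, the parameter $p$ is larger by a factor of at least $(1+e^{\gamma/2})/2\ge1+\gamma/4$. So the cited theorem applies with $\alpha=\gamma/4$. Let $B'$ consist of the elements of $B$ that do not conflict with $i$. Then $I_z(B\cup\{i\})=I_z(B)-pI_z(B')$, so heads and tails have probabilities proportional to $pI_z(B')$ and $I_z(B\cup\{i\})$. Approximating both within $e^{\pm\eta/(2n)}$ changes each coin probability by a factor within $e^{\pm\eta/n}$. A run has at most $n$ coins.
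\end{proof}

The optimal mechanism can even be easier to sample than the exponential mechanism. Let $\Omega$ be the family of independent sets of a graph $G$ of maximum degree $100$, and let $\eps=6>1+\ln101$. Conflict graphs are subgraphs of $G$, so Theorem \ref{thm:alg} applies. On the empty set, the exponential mechanism with weights $e^{-\eps|x-y|/2}$ is the hard-core model at fugacity $e^{-3}$. This exceeds the uniqueness threshold $99^{99}/98^{100}\approx0.028$, beyond which polynomial-time approximate counting, and hence approximate sampling, is impossible unless $\mathrm{NP}=\mathrm{RP}$ \cite{slysun}.

\section{Optimality}\label{sec:opt}
Losslessness compares a mechanism with minimax competitors. We now allow arbitrary competitors, including ones that are biased toward a prior $\pi$.

Let $u^i(x)=g^i(x)\oplus i$. This point of $\Omega$ has the same $i$-th bit as $x$, has $i$ as a move, and lies at distance $d_i(x)-1$ from $x$. For positive weights $\pi$ on $\Omega$ and for $u\in\Omega$ with $i\in V_u$, define
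\[
w_i(u)=\sum_{x:\,u^i(x)=u}\pi(x)\,r^{|x-u|}.
\]

\begin{lemma}\label{lem:bayes}
Suppose that $w_i(u)<e^\eps\,w_i(u\oplus i)$ whenever $i\in V_u$. Then the lossless mechanism is the unique minimizer of $\sum_x\pi(x)\,\EE|A(x)-x|$ over all $\eps$-DP mechanisms $A$.
\end{lemma}
\begin{proof}
Fix $i$ and let $f(x)=\PP[A(x)_i\ne x_i]$. Privacy gives $f(x)\ge r^{|x-u^i(x)|}f(u^i(x))$, so
\[
\sum_x\pi(x)f(x)\ge\sum_{u:\,i\in V_u}w_i(u)f(u).
\]
Group the right side into pairs $u$ and $u'=u\oplus i$. Privacy gives $f(u)\ge r(1-f(u'))$ and the symmetric inequality, that is,
\[
f(u)+rf(u')\ge r,\qquad rf(u)+f(u')\ge r.
\]
By hypothesis, $(w_i(u),w_i(u'))=c\,(1,r)+c'(r,1)$ with $c,c'>0$. So the pair contributes at least $(c+c')r$, with equality exactly when $f(u)=f(u')=p$. The resulting lower bound on $\sum_x\pi(x)f(x)$ does not depend on $A$, and it is attained exactly when $f(x)=p\,r^{d_i(x)-1}$ for all $x$. After summing over $i$, the bound is attained exactly when $A$ is lossless. Theorem \ref{thm:main} completes the proof.
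\end{proof}

The weights $\mu$ always satisfy this hypothesis, which gives the following.

\begin{theorem}\label{thm:pareto}
Let $\eps>\eps_c$. Every $\eps$-DP mechanism other than the lossless one has a strictly larger expected number of wrong answers on some input.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:mono}, $\mu>0$. By Lemma \ref{lem:bayes}, it suffices to show that $w_i(u)=w_i(u\oplus i)$ when $\pi=\mu$. Let $C$ be the set of moves $j\ne i$ at $u$ that do not conflict with $i$. We claim that $u^i(x)=u$ exactly when $x$ agrees with $u$ on $C\cup\{i\}$.

Both conditions imply $x_i=u_i$, so assume this. If $x_j\ne u_j$ for some $j\in C$, then $u\oplus\{i,j\}\in\Omega$ is closer to $x$ than $u\oplus i$ is, so $u^i(x)\ne u$. Conversely, suppose that $u^i(x)\ne u$. By Lemma \ref{lem:structure}(a) there is $j\in V_u\cap\dif(u,u^i(x))$. Lemma \ref{lem:structure}(c) with $y=u\oplus i$ gives $\dif(x,u^i(x))\subseteq\dif(x,u)$, so $x_j\ne u_j$. The point $g^i(x)$ differs from $u$ at both $i$ and $j$, so $j\in C$. This proves the claim.

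By the claim and \eqref{eq:agree}, $w_i(u)=I_u(C\cup\{i\})=(1-p)I_u(C)$. Now $C$ is the set of $j\neq i$ for which both $u\oplus j$ and $u\oplus\{i,j\}$ lie in $\Omega$, and conflicts within $C$ depend only on the bits of $u$ in $C$. Neither changes when $u$ is replaced by $u\oplus i$.
\end{proof}

\section{Sorted Histograms}\label{sec:hist}
Suppose that each person belongs to one of $k$ categories and that each category holds at most $m$ people. We release the sorted counts $m\ge h_1\ge\dots\ge h_k\ge0$. Identify $h$ with its Young diagram, the set of \emph{cells} $(a,b)\in[k]\times[m]$ with $h_a\ge b$. There is one question per cell, and $|h-h'|$ is the $\ell_1$ distance.

Order the cells coordinatewise. Diagrams are the down-closed sets, so they are defined by constraints on pairs of cells. Adding or removing a person changes exactly one cell, and every one-cell change arises in this way. So the diagrams form a median domain $\Omega_{k,m}$. For a cell $c=(a,b)$, the diagram $g^c(h)$ is obtained by adding all cells $\le c$ if $c\notin h$, and by deleting all cells $\ge c$ if $c\in h$. Thus
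\begin{equation}\label{eq:dist}
d_c(h)=\begin{cases}\sum_{a'\le a}\max(b-h_{a'},0)&\text{if }h_a<b,\\[2pt] \sum_{a'\ge a}\max(h_{a'}-b+1,0)&\text{if }h_a\ge b.\end{cases}
\end{equation}
If $h$ has $t$ distinct nonzero counts, its moves are $t$ removable cells and at most $t+1$ addable cells. A dataset of $N$ people has $t\le\sqrt{2N}$.

We first find the threshold.\footnote{The impossibility below the threshold also applies to mechanisms that see the unsorted counts, since we can restrict attention to datasets whose counts are already sorted.}

\begin{lemma}\label{lem:threshold}
Let $\ell=\min(2k,2m,k+m-1)$. A lossless mechanism on $\Omega_{k,m}$ exists if and only if $e^\eps\ge1+2\cos\frac{2\pi}{\ell+2}$.
\end{lemma}
\begin{proof}
Two additions never conflict, and neither do two removals. Adding $c$ conflicts with removing $c'$ exactly when $c'\le c$. Since $c$ is minimal outside $h$ and $c'$ is maximal in $h$, this happens only if $c'=c-(1,0)$ or $c'=c-(0,1)$. So conflicting moves lie on adjacent diagonals, where a diagonal is a set of cells with a fixed value of $b-a$. Each diagonal contains at most one move, because its cells are pairwise comparable and do not differ by $(1,0)$ or $(0,1)$. Hence every conflict graph is a disjoint union of paths.

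There are $k+m-1$ diagonals and at most two moves in each row and column, so the paths have at most $\ell$ vertices. The staircase $(s,s-1,\dots,1)$ with $s=\min(k,m)$ has a path with exactly $\ell$ vertices.

Let $J_j$ be the sum \eqref{eq:I} for a path with $j$ vertices. The sum factors over components, so by Theorem \ref{thm:main} we must decide when $J_1,\dots,J_\ell\ge0$. We have $J_{-1}=J_0=1$ and $J_j=J_{j-1}-pJ_{j-2}$. If $e^\eps\ge3$, then $p\le1/4$ and induction gives $J_j\ge J_{j-1}/2>0$. Otherwise write $p=1/(4\cos^2\phi)$ with $0<\phi<\pi/4$, so that $e^\eps=1+2\cos2\phi$. The recurrence has the solution
\[
J_j=\frac{\sin((j+2)\phi)}{(2\cos\phi)^{j+1}\sin\phi},
\]
and these values are nonnegative for all $j\le\ell$ exactly when $(\ell+2)\phi\le\pi$.
\end{proof}

The same constant $3$ controls the range of priors for which the mechanism is optimal.

\begin{lemma}\label{lem:prior}
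Let $\eps\ge\ln3$, and let $\pi>0$ satisfy $\pi(h)\le\frac13e^\eps\,\pi(h')$ for all neighbors $h,h'\in\Omega_{k,m}$. Then the hypothesis of Lemma \ref{lem:bayes} holds.
\end{lemma}
\begin{proof}
Let $K=e^\eps/3$. Fix a cell $c$ and a diagram $u$ with $c\in V_u$. Suppose that $u^c(h)=u$ and $|h-u|=j$. Then $h$ is determined by the set of $j+1$ cells on which it differs from $g^c(h)=u\oplus c$. This set is a Young diagram with its corner at $c$, rotated by a half turn if $c\notin h$. There are at most $2^j$ partitions of $j+1$, and $\pi(h)\le K^j\pi(u)$. Only finitely many $j$ occur, so
\[
w_c(u)<\pi(u)\sum_{j\ge0}(2Kr)^j=3\pi(u)\le 3K\,\pi(u\oplus c)\le e^\eps\,w_c(u\oplus c).\qedhere
\]
\end{proof}

Next we bound the error and the running time. Since conflict graphs are unions of paths, the tail probability in Algorithm \ref{alg:walk} is $J_{j+j'+1}/(J_jJ_{j'})$, where $j,j'\ge 0$ are the sizes of the components of $B$ on the two sides of $i$. It can be computed exactly with $O(|V_z|)$ arithmetic operations.

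\begin{lemma}\label{lem:error}
Let $\eps\ge\ln3$ and let $h$ have $t$ distinct nonzero counts. On input $h$, Walk-and-Flip has expected $\ell_1$ error at most $\frac{27}{16}(2t+1)e^{-\eps}$ and flips at most $3(2t+1)$ coins in expectation. These bounds, privacy, and equality in \eqref{eq:lossless} remain true when the algorithm is run on all finite diagrams, with no bounds $k,m$.
\end{lemma}
\begin{proof}
Each cell $c\notin h$ satisfies $c\ge c_0$ for some addable $c_0$, and each $c\in h$ satisfies $c\le c_0$ for some removable $c_0$. If the rectangle spanned by $c$ and $c_0$ has sides $j,j'\ge1$, then $d_c(h)\ge jj'\ge j+j'-1$. Using $r\le1/3$, the expected error is
\[
\sum_c\frac{r^{d_c(h)}}{1+r}\le\frac{(2t+1)\,r}{(1+r)(1-r)^2}\le\frac{27}{16}(2t+1)\,r.
\]
There are at most $2t+1$ moves at the start, each head creates at most two new moves, and no cell is considered twice. The number of heads equals the error. So the expected number of coins is at most $(2t+1)(1+\frac98)$.

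For the last claim, order the cells lexicographically and run the algorithm with the same randomness on all finite diagrams and on $\Omega_{k,k}$, where $h$ contains neither $(1,k)$ nor $(k,1)$. The runs coincide until one of these two cells is added. An added cell is never removed, so by \eqref{eq:lossless} this happens with probability tending to $0$ as $k\to\infty$. Hence the unbounded run halts almost surely, and its output distribution is the limit in total variation of the bounded ones. Privacy and the error probabilities pass to the limit, since \eqref{eq:dist} does not depend on $k$. The two bounds then follow as before.
\end{proof}

For comparison, we show that an exact simulation of noisy max would fall well short of this accuracy when $\eps$ is large.

\begin{lemma}\label{lem:pf}
Let $h\in\Omega_{k,m}$ have $t$ distinct nonzero counts, with $h_1<m$ and $h_k=0$. Run the exponential mechanism or permute-and-flip on $\Omega_{k,m}$ with score $-|h-y|$ and the standard weights $e^{-\eps|h-y|/2}$. In both cases the expected $\ell_1$ error is at least $\frac13(t+1)e^{-\eps/2}$.
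\end{lemma}
\begin{proof}
Let $s=e^{-\eps/2}$. We claim that if $|h-y'|=|h-y|+1$, then $y'$ is at least $s/2$ times as likely as $y$. This is clear for the exponential mechanism. Permute-and-flip visits the outcomes in random order and stops at $y$ with probability $s^{|h-y|}$. Generating the order from independent uniform times shows that it returns $y$ with probability
\[
s^{|h-y|}\int_0^1\prod_{z\ne y}\bigl(1-\tau s^{|h-z|}\bigr)\,d\tau.
\]
Let $G(\tau)$ be the product over $z\notin\{y,y'\}$. It is nonincreasing, so $\int_0^1(1-\tau)G\ge\frac12\int_0^1G$, and the claim follows.

Let $c$ be addable at $h$. If the output $y$ misses $c$ and contains the (at most two) immediate predecessors of $c$, then $y\cup\{c\}$ is a diagram one step farther from $h$. The map $y\mapsto y\cup\{c\}$ is injective on such outputs, so
\[
\PP[c\in y]\ge\frac s2\Bigl(1-\PP[c\in y]-\sum_{c'}\PP[c'\notin y]\Bigr),
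\]
where $c'$ ranges over those predecessors. They lie in $h$, and each cell immediately precedes at most two others. Let $E_+$ be the sum of $\PP[c\in y]$ over the $t+1$ addable cells, and let $E_-=\sum_{c'\in h}\PP[c'\notin y]$. Summing gives $(1+\frac s2)E_++sE_-\ge\frac s2(t+1)$. The expected error is therefore at least $E_++E_-\ge\frac s3(t+1)$.
\end{proof}

We collect the positive results of this section.

\begin{theorem}\label{thm:hist}
Sorted histograms have a lossless mechanism for all $k,m$ if and only if $\eps\ge\ln3$. For such $\eps$, let $y$ be the output of Walk-and-Flip on input $h$.
\begin{enumerate}
\item Its expected $\ell_1$ error is exactly $\sum_ce^{-\eps d_c(h)}/(1+e^{-\eps})$. On a dataset of $N\ge1$ people this is $O(\sqrt N\,e^{-\eps})$, and the expected number of coins is $O(\sqrt N)$. No bound on $N$, $k$ or $m$ is needed.
\item Consider any prior on $\Omega_{k,m}$ whose values at neighbors differ by a factor of at most $e^\eps/3$. Among all $\eps$-DP mechanisms with outputs in $\{0,\dots,m\}^k$, sorted or not, Walk-and-Flip is the unique minimizer of expected $\ell_1$ error.
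\item Let $H$ be any integer-valued $\eps$-DP estimator of the single count $h_a$. Suppose that on every input $\PP[H>h_a]\le\frac12$ and $\PP[H<h_a]\le\frac12$. Then on every input
\[
\EE|y_a-h_a|\le\frac{2}{1+e^{-\eps}}\,\EE|H-h_a|.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The threshold follows from Lemma \ref{lem:threshold} as $\ell\to\infty$. Part (1) is Lemma \ref{lem:error}. Part (2) follows from Lemmas \ref{lem:bayes} and \ref{lem:prior}, since the $\ell_1$ error of a vector in $\{0,\dots,m\}^k$ is the number of questions that it answers wrongly. For (3), $H$ answers each question $(a,b)$ with error at most $\frac12$. By Lemma \ref{lem:single}, its error on that question is at least $\frac12r^{d_{(a,b)}(h)}$. Now sum over $b$.
\end{proof}

Part (3) says that giving each of the $k$ sorted counts its own budget $\eps$ and its own median-unbiased estimator would reduce the error by less than a factor of two.

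\section{Related Work}\label{sec:related}
The closest work is that of ElSalamouny et al.~\cite{elsalamouny}, who introduced the \emph{tight-constraints mechanism} on an arbitrary graph. It has the form \eqref{eq:P}, with weights defined as a nonnegative solution of a linear system that has one equation per possible answer. They proved that, when it exists, it maximizes the probability of an exactly correct answer for a region of priors. Our mechanism is an instance of theirs. To our knowledge, its optimality for every question simultaneously, the necessity of median structure, the connection with Shearer's condition and the sampler are new. Ald\`a and Simon \cite{aldasimon} proved average-case optimality of the exponential mechanism on graphs that satisfy regularity conditions.

Okun and Scott \cite{okun} inverted the matrix $(r^{|x-y|})$ for CAT(0) cube complexes in a study of growth series, and the identity $P_x(\Omega)=1$ is theirs. Lemma \ref{lem:identity} shows that the errors of $P_x$ on $V_x$ follow the extremal distribution in Shearer's proof \cite{shearer}: conflicting errors are mutually exclusive, and conflict-free ones are independent.

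D'Oliveira et al.~\cite{doliveira} found the optimal balanced mechanism for one binary question, which is our benchmark. Asi and Duchi \cite{asiduchi} showed that the exponential mechanism scored by inverse sensitivity is nearly instance optimal in many settings. Their exponent has the factor $1/2$ that \eqref{eq:P} removes.

When $\Omega$ is a hypercube, \eqref{eq:P} is randomized response. When it is a path, \eqref{eq:P} is the truncated geometric mechanism, which Ghosh et al.~\cite{grs} showed is optimal, after post-processing, for all priors and monotone losses. Brenner and Nissim \cite{brenner} proved that this universal optimality fails on graphs with a cycle, and on trees of maximum degree $\Delta$ when $e^\eps<\Delta-1$. Losslessness is a different requirement that survives on many graphs with cycles. On a tree the conflict graphs are cliques, and Theorem \ref{thm:main} gives the same threshold $e^\eps\ge\Delta-1$.

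McKenna and Sheldon \cite{paf} derived permute-and-flip by making privacy constraints tight. They proved Pareto optimality, and average-case optimality above a threshold on $\eps$, among regular mechanisms on a lattice of score vectors. Theorems \ref{thm:pareto} and \ref{thm:hist}(2) are modeled on these statements. Our use of memorylessness was suggested by the proof of Ding et al.~\cite{ding}.

For sorted histograms, Hay et al.~\cite{hay} combined additive noise with isotonic regression, and Blocki et al.~\cite{blocki} sampled approximately from the exponential mechanism. Suresh \cite{suresh} and Manurangsi \cite{manurangsi} determined the worst-case error up to constant factors, which is $\Theta(\sqrt N e^{-\eps})$ for $\eps\ge1$. Manurangsi asked whether this bound can be met for very large $\eps$, with no additive term, when $N$ is unknown. Theorem \ref{thm:hist}(1) shows that it can.

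\section{Conclusions}\label{sec:conc}
We determined when a structured object can be released privately with every one of its bits as accurate as if that bit had been released alone. Whenever this is possible, Walk-and-Flip does it, and no other output distribution does. For sorted histograms with $\eps\ge\ln3$, this gives an exactly optimal and efficient replacement for the exponential mechanism.

Below the threshold our results are only negative: some question must lose accuracy, but we do not know by how much, or which mechanism has the smallest average error. This matters for sorted histograms, where values of $\eps$ under $\ln 3\approx1.1$ are often used. It is also open which lists of questions have lossless mechanisms under approximate differential privacy.

\end{document}
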